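# Decentralized and Parallel Dual Methods for Convex Problems with a Set Constraint: Smoothness Does Not Help, a Few Gradients Do

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study decentralized smooth strongly convex optimization over a convex set known to all nodes. Without the set, primal and dual oracles have the same linear convergence rate. We show that with the set the dual oracle is much weaker. Every randomized dual method needs order $\varepsilon^{-1/2}$ sequential oracle calls and communication rounds in high dimension, even on quadratics that one primal gradient per node solves exactly. If each node may also compute $J$ primal gradients, the optimal order is $\varepsilon^{-1/(2J+2)}$. For sets that contain a ball of radius $r$, we give a linearly convergent, purely dual method and prove that its $r^{-1/2}$ dependence is optimal.

## 1 Introduction

We consider the problem

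$$\min_{x\in Q\subset\mathbb R^n} f(x):=\frac1m\sum_{k=1}^m f_k(x), \tag{1}$$

where $f_k$ belongs to node $k$ of a network with Laplacian condition number $\chi$. The set $Q$ is common to all nodes and known to them. Each $f_k$ is $\mu$-strongly convex, $L$-smooth, and $M$-Lipschitz on $Q$. For a target accuracy $\varepsilon$ we write

$$\kappa=\frac L\mu,\qquad \Gamma=\frac{M^2}{\mu\varepsilon}.$$

A node can access its function through the *primal oracle* $\nabla f_k(x)$ or through the *dual oracle*

$$\varphi_k(\lambda)=\max_{x\in Q}\{\langle\lambda,x\rangle-f_k(x)\},\qquad x_k(\lambda)=\nabla\varphi_k(\lambda)=\arg\max_{x\in Q}\{\langle\lambda,x\rangle-f_k(x)\}.$$

Dvinskikh and Gasnikov [4] give two bounds on the number of communication rounds for the dual oracle (see also [7, 16]):

$$\tilde O(\sqrt{\kappa\chi})\ \text{ if } Q=\mathbb R^n,\qquad O(\sqrt{\chi\Gamma})\ \text{ for general } Q. \tag{2}$$

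The second bound makes no use of smoothness. Their linear rate for the primal oracle also carries the restriction $Q=\mathbb R^n$, but there it is known to be removable [1, 18]. We ask whether it can be removed for the dual oracle.

One might expect so. A dual call solves a whole local problem, and on $\mathbb R^n$ the two oracles have the same complexity [8, 15]. Dual methods also converge linearly under affine constraints [14] or under an error bound [10]. The known sublinear lower bounds [2, 17], [1, Section VI] rely on *private* non-smooth terms. They cannot apply to (1), which primal methods solve at a linear rate. We know of no earlier lower bound that separates the two oracles on (1).

### 1.1 Contribution

- We show that the restriction cannot be removed. The second bound in (2) is optimal even when $\kappa=1$ (Theorem 7). This holds for all randomized algorithms, with messages of any size and polynomially many (in $n$) parallel oracle calls. The hard instances are solved exactly by one primal gradient per node.

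- We determine what each primal gradient is worth. For bounded $\kappa\ge2$ and a fixed number $J$ of gradients per node, the optimal number of sequential dual calls is $\Theta(\Gamma^{1/(2J+2)})$. The optimal number of rounds is $\sqrt\chi$ times larger (Theorems 3 and 7). With $J=O(\ln\Gamma)$, the first bound in (2) holds on every $Q$.

- If $Q$ lies between balls of radii $r$ and $R$, we reach $\tilde O(\sqrt{\kappa\chi})$ rounds with no primal gradients and $\tilde O(\sqrt{(M+LR)/(\mu r)})$ dual calls per node (Theorem 3). This number of calls is optimal up to logarithms for small $\varepsilon$ and $LR=O(M)$ (Theorem 8).

Several ingredients are classical. Our method combines the primal-dual method of [4], Chebyshev gossip [15] and a gradient-tracking update [11]. The lower bounds use pointer chasing [13], a step-by-step comparison of runs as in [12], and a threshold argument in the style of the isolation lemma [9]. Similar obstacles occur in top-$k$ aggregation [5] and in auctions with limited interaction [3]. The new elements are the restart from primal gradients and a random mask that hides data from an exact dual oracle on a known polytope.

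### 1.2 Paper organization

Section 2 fixes the model. Section 3 presents the method. Sections 4 and 5 prove the lower bounds. Section 6 collects the results in tables, and Section 7 lists what remains open.

## 2 Decentralized optimization with a set constraint

The set $Q$ is compact and convex. The functions $f_k$ are $\mu$-strongly convex and $L$-smooth on $\mathbb R^n$, and $\|\nabla f_k\|\le M$ on $Q$. Norms are Euclidean. The network is connected, with $m\ge2$ nodes and diameter $d$. We write $x^*$ and $f^*$ for the solution and value of (1).

An *algorithm* follows a fixed schedule of synchronous steps of three kinds.

- In a *dual step*, each node chooses any number of points $\lambda$ and then receives $\varphi_k(\lambda)$ and $x_k(\lambda)$ for all of them.
- In a *primal step*, each node chooses any number of points $x\in Q$ and then receives $f_k(x)$ and $\nabla f_k(x)$ for all of them.
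- In a *communication round*, neighbors exchange arbitrary messages.

Local computation is free, and the nodes share a random seed. Limits on the number of calls must hold for every sequence of answers. An algorithm *solves* the problem if some fixed node outputs $\hat x\in Q$ with $\mathbb E f(\hat x)-f^*\le\varepsilon$. It is *purely dual* if it has no primal steps. A *run* is the full history of queries, answers and messages.

We use one fact about the Similar Triangles Method (STM) [6]. Let $\psi$ be convex and $L_\psi$-smooth. Starting from $y^0$, STM evaluates $N$ gradients, at points $\tilde y^1,\dots,\tilde y^N$. It produces a point $y^N$ and weights $\alpha_i>0$ with $A_N=\sum_i\alpha_i\ge N^2/(4L_\psi)$ such that, for all $y$,

$$A_N\psi(y^N)\le\tfrac12\|y-y^0\|^2+\sum_{i=1}^N\alpha_i\big[\psi(\tilde y^i)+\langle\nabla\psi(\tilde y^i),y-\tilde y^i\rangle\big]. \tag{3}$$

In particular, $\psi(y^N)-\psi(y)\le 2L_\psi\|y-y^0\|^2/N^2$.

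## 3 Dual methods with restarts from primal gradients

Bold letters denote vectors with one block per node, with inner product $\langle\mathbf u,\mathbf v\rangle=\frac1m\sum_k\langle u_k,v_k\rangle$. Put

$$F(\mathbf x)=\frac1m\sum_k f_k(x_k),\qquad \Phi(\boldsymbol\lambda)=\frac1m\sum_k\varphi_k(\lambda_k).$$

In this inner product, $\nabla F(\mathbf x)=(\nabla f_k(x_k))_k$ and $\Phi$ is $1/\mu$-smooth. Let $\Pi$ be the orthogonal projector onto vectors whose blocks sum to zero. Chebyshev acceleration [15] gives a polynomial $H$ in the Laplacian, of degree $O(\sqrt\chi)$, with $\frac12\Pi\preceq H\preceq\Pi$. Finally, put

$$\mathbf g^*=(\nabla f_k(x^*))_k,\qquad \boldsymbol\lambda^*=\Pi\mathbf g^*.$$

Ordinary restarts fail here because $x_k(\lambda)$ does not change when an outer normal to $Q$ at that point is added to $\lambda$. An accurate dual iterate may therefore be far from $\boldsymbol\lambda^*$. We discard the dual iterate and restart from the gradients at the primal iterate.

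> **Algorithm 1** (Gradient-restarted primal-dual STM)
>
> **Input:** integers $J\ge0$ and $N\ge10\sqrt\kappa$. Set $q=5\sqrt\kappa/N$, $D_j=Mq^j$, $\boldsymbol\lambda^0=\mathbf g^0=0$.
>
> For $j=0,\dots,J$:
>
> 1. Run $N$ steps of STM from $\mathbf y=0$ on $\psi(\mathbf y)=\Phi(\boldsymbol\lambda^j+H^{1/2}\mathbf y)$. Let $\mathbf x^j$ be the average of the dual answers with weights $\alpha_i/A_N$.
> 2. If $j<J$, each node finds $g_k^{j+1}$ with $\|g_k^{j+1}-\nabla f_k(x_k^j)\|\le qD_j/5$.
> 3. If $j<J$, set $\boldsymbol\lambda^{j+1}=\mathbf g^{j+1}-(I-H)^N(\mathbf g^{j+1}-\boldsymbol\lambda^j)$.
>
> **Output:** $\hat x=\frac1m\sum_k x_k^J$.

As in [4], line 1 is run in the variable $H^{1/2}\mathbf y$. Each of its steps then costs one dual call per node and one multiplication by $H$. The output is formed in $d$ rounds.

**Lemma 1.** *Algorithm 1 satisfies $\|\boldsymbol\lambda^j-\boldsymbol\lambda^*\|\le D_j$ and $\|\mathbf g^j-\mathbf g^*\|\le D_j$ for all $j$. Moreover,*

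$$f(\hat x)-f^*\le\frac{M^2}{L}\,q^{2J+2}.$$

*Proof.* All $\boldsymbol\lambda^j$ lie in $\operatorname{Im}\Pi$, so $\psi\ge-f^*$ by weak duality. The linearization of $\Phi$ at a query with answer $\tilde{\mathbf x}$ is $\boldsymbol\lambda\mapsto\langle\boldsymbol\lambda,\tilde{\mathbf x}\rangle-F(\tilde{\mathbf x})$. Every $\boldsymbol\lambda\in\operatorname{Im}\Pi$ equals $\boldsymbol\lambda^j+H^{1/2}\mathbf y$ for some $\mathbf y$ with $\|\mathbf y\|^2\le2\|\boldsymbol\lambda-\boldsymbol\lambda^j\|^2$. Hence (3) and convexity of $F$ give

$$F(\mathbf x^j)-\langle\boldsymbol\lambda,\mathbf x^j\rangle-f^*\le\frac{4\|\boldsymbol\lambda-\boldsymbol\lambda^j\|^2}{\mu N^2}\qquad\text{for all }\boldsymbol\lambda\in\operatorname{Im}\Pi. \tag{4}$$

The two distance bounds hold for $j=0$. Assume them for $j$, and take $\boldsymbol\lambda=\boldsymbol\lambda^*$ in (4). With $\bar x=\frac1m\sum_kx_k^j\in Q$, the left side equals

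$$\frac1m\sum_k\big[f_k(x_k^j)-f_k(x^*)-\langle\nabla f_k(x^*),x_k^j-x^*\rangle\big]+\langle\nabla f(x^*),\bar x-x^*\rangle .$$

The last term is non-negative by optimality of $x^*$. By smoothness, the first is at least $\|\nabla F(\mathbf x^j)-\mathbf g^*\|^2/(2L)$. Therefore

$$\|\nabla F(\mathbf x^j)-\mathbf g^*\|\le\frac{\sqrt{8\kappa}}{N}D_j\le\frac35qD_j, \tag{5}$$

and so $\|\mathbf g^{j+1}-\mathbf g^*\|\le\frac45qD_j$. With $Z=(I-H)^N$ we have

$$\boldsymbol\lambda^{j+1}-\boldsymbol\lambda^*=(I-Z)(\mathbf g^{j+1}-\mathbf g^*)+Z(\boldsymbol\lambda^j-\boldsymbol\lambda^*).$$

Here $\|I-Z\|\le1$, and on $\operatorname{Im}\Pi$ the norm of $Z$ is at most $2^{-N}\le q/5$. This completes the induction.

Now let $\hat{\mathbf x}=(\hat x,\dots,\hat x)$, $\boldsymbol\lambda=\Pi\nabla F(\hat{\mathbf x})$ and $e=f(\hat x)-f^*$. Since $\mathbf x^J-\hat{\mathbf x}=\Pi\mathbf x^J$, convexity gives $f(\hat x)\le F(\mathbf x^J)-\langle\boldsymbol\lambda,\mathbf x^J\rangle$. The argument leading to (5) gives $\|\boldsymbol\lambda-\boldsymbol\lambda^*\|^2\le2Le$. So (4) yields

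$$e\le\frac{8(D_J^2+2Le)}{\mu N^2}.$$

As $N^2\ge100\kappa$, we get $e\le16D_J^2/(\mu N^2)\le M^2q^{2J+2}/L$. ∎

**Remark.** For $J=0$, the last choice of $\boldsymbol\lambda$ has norm at most $M$. Then (4) gives $e\le4M^2/(\mu N^2)$ for every $N$, which is the known second bound in (2).

Line 2 takes one primal gradient. If $Q$ contains a ball, it can instead be done with dual calls and no communication. Suppose that

$$\mathcal B(x^c,r)\subset Q\subset\mathcal B(x^c,R). \tag{6}$$

**Lemma 2.** *Assume (6), and let $y\in Q$ and $\|g-\nabla f_k(y)\|\le E$. Node $k$ can find $g^+$ with $\|g^+-\nabla f_k(y)\|\le E/2$ using $\lceil5\sqrt{\max\{E,4LR\}/(\mu r)}\,\rceil$ dual calls.*

*Proof.* Put $\delta=\min\{1,E/(4LR)\}$, $y'=y+\delta(x^c-y)$ and $g'=\nabla f_k(y')$. Then

$$\mathcal B(y',\delta r)\subset Q,\qquad \|g'-\nabla f_k(y)\|\le E/4,\qquad L\delta r\le E/4.$$

Let $h(\lambda)=\varphi_k(\lambda)-\langle\lambda,y'\rangle$, so that $h(g')=-f_k(y')$. In the maximum defining $\varphi_k(\lambda)$, use the point at distance $\delta r$ from $y'$ in the direction $\lambda-g'$. This gives

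$$h(\lambda)-h(g')\ge\delta r\|\lambda-g'\|-\tfrac L2\delta^2r^2\ge\delta r\big(\|\lambda-g'\|-E/8\big).$$

Run STM on $h$ from $g$. After $N'$ steps its output satisfies $h(g^+)-h(g')\le2(5E/4)^2/(\mu N'^2)$. For the stated number of calls this is at most $\delta rE/8$. Hence $\|g^+-g'\|\le E/4$. ∎

**Theorem 3.** *Let $\Gamma\ge2$.*

*(a) For every $Q$ and every $J\ge0$, problem (1) can be solved with $J$ primal gradients per node, $(J+1)N$ dual calls per node and $O((J+1)N\sqrt\chi+d)$ rounds, where*

$$N=\Big\lceil5\sqrt\kappa\,\max\big\{2,(\Gamma/\kappa)^{1/(2J+2)}\big\}\Big\rceil .$$

*(b) Under (6), it can be solved by a purely dual method with $O(\sqrt{\kappa\chi}\ln\Gamma+d)$ rounds and*

$$O\Big(\sqrt{\frac{M+LR}{\mu r}}\;\ln(2m)\,\ln\Gamma\Big)\quad\text{dual calls per node.}$$

*Proof.* Part (a) follows from Lemma 1.

For (b), take $N=\lceil10\sqrt\kappa\rceil$ and $J=\lceil\log_4\Gamma\rceil$, so that $5/11\le q\le1/2$. By Lemma 1 and (5), $\|\mathbf g^j-\nabla F(\mathbf x^j)\|\le2D_j$. Thus $g_k^j$ is within $2\sqrt m\,D_j$ of $\nabla f_k(x_k^j)$, while the vector $0$ is within $M$ of it. Start from whichever has the smaller bound. Then $\lceil\log_2(22\sqrt m)\rceil$ applications of Lemma 2, each with $E\le M$, reach the accuracy required in line 2. The calls in line 1 are dominated by these, because $\kappa\le LR/(\mu r)$. ∎

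## 4 Lower bounds for dual steps and communication rounds

Rescaling $x$ and $f$ changes $M$ and $\mu$ arbitrarily and preserves $\kappa$, $\Gamma$ and $\mu r/M$. So we may normalize the constants. Our instances are random, so we may also fix the seed of the algorithm.

### 4.1 Masking coordinates

We first show that a small random linear term forces dual answers to be sparse, even for adaptive queries.

Let $Q=Q'\times P$, where $Q'$ is compact and convex and $P\ni0$ is a polytope of diameter at most $D$. Let $V$ be a set of $B$ coordinates of $P$. Assume that each of them takes values in $\{0,\pm\rho\}$ at the vertices of $P$, and that $\sum_{v\in V}|x_v|\le\rho$ on $P$.

**Lemma 4.** *Let $u$ be strongly concave and $L$-smooth, and let $v\in V$. Let $x^0$ maximize $u$ on $Q\cap\{x_v=0\}$, and let $x(t)$ maximize $u_t(x)=u(x)+tx_v$ on $Q$. There is a non-empty closed interval $I$ such that $x(t)=x^0$ for $t\in I$, and for all $t$*

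$$|x_v(t)|\ge\frac\rho2\min\Big\{1,\frac{\rho\,\operatorname{dist}(t,I)}{LD^2}\Big\}.$$

*Proof.* Let $I$ be the set of $t$ such that $\langle\nabla u_t(x^0),x-x^0\rangle\le0$ for all $x\in Q$. The $Q'$-part of this condition holds for every $t$. The $P$-part consists of one linear inequality in $t$ for each vertex of $P$. It is solvable by the Lagrange multiplier rule for polyhedra.

Let $t=h+\gamma$ with $h=\max I$ and $\gamma>0$; the case $t<\min I$ is symmetric. At $h$, the inequality of some vertex with $v$-th coordinate $\rho$ is tight. Complete this vertex to a point $p\in Q$ using the $Q'$-part of $x^0$.

By concavity, $u_t(x)-u_t(x^0)\le\gamma x_v$ on $Q$. By smoothness, for $s\in[0,1]$,

$$u_t(x^0+s(p-x^0))-u_t(x^0)\ge s\gamma\rho-\tfrac12Ls^2D^2.$$

Taking $s=\min\{1,\gamma\rho/(LD^2)\}$ gives $\gamma x_v(t)\ge s\gamma\rho/2$. ∎

Let $(\xi_v)_{v\in V}$ be independent and uniform on intervals of length $\tau$. For nodes $k$ in a set $S$, let

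$$f_k(x)=g_k(x)\pm\sum_{v\in V}\xi_vx_v,$$

with $g_k$ strongly convex and $L$-smooth. The $g_k$ and the functions of all other nodes do not depend on $\xi$. A run *touches* $v$ if some dual answer at a node of $S$ has $x_v\ne0$.

**Lemma 5.** *For a purely dual algorithm making at most $K$ calls at the nodes of $S$,*

$$\frac1B\sum_{v\in V}\mathbb P(v\text{ is touched})\le\frac{2K}B+4KD\sqrt{\frac{L}{\tau B\rho}} .$$

*Proof.* Fix $v$ and all randomness except $\xi_v$. Consider the *deleted run*, in which the nodes of $S$ receive the answers for the set $Q\cap\{x_v=0\}$. It does not depend on $\xi_v$.

Lemma 4 attaches an interval to each of its at most $K$ calls at $S$. The true run coincides with the deleted run until $\xi_v$ (with the appropriate sign) first falls outside such an interval. That call touches $v$.

Fix $\gamma>0$. With probability at least $1-2K\gamma/\tau$, no distance to one of these intervals lies in $(0,\gamma]$. In that case, if $v$ is touched, some true answer has $|x_v|\ge\rho s/2$, where $s=\min\{1,\rho\gamma/(LD^2)\}$. An answer has at most $2/s$ such coordinates in $V$. So the average in the statement is at most

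$$\frac{2K\gamma}\tau+\frac{2K}B\Big(1+\frac{LD^2}{\rho\gamma}\Big).$$

Take $\gamma=D\sqrt{L\tau/(B\rho)}$. ∎

### 4.2 A hidden path

Fix two disjoint groups $G_0,G_1$ of $\alpha m$ nodes each, with $\alpha\ge1/4$, at distance at least $\Delta$ from each other. Every network has such groups with $\Delta=1$. A path network has them with $\Delta\ge m/4\ge\sqrt\chi/4$.

An *epoch* is a segment of the schedule in which any two dual steps are separated by fewer than $\Delta$ rounds. In a purely dual algorithm, answers given to one group during an epoch cannot influence the other group's queries in that epoch. A schedule splits into at most $T$ epochs if it has at most $T$ dual steps, or if it has fewer than $T\Delta$ rounds.

Take layers $V_0=\{v_0\},V_1,\dots,V_{2T}$ with $|V_t|=B$ for $t\ge1$, and join consecutive layers completely. Use one coordinate for each vertex and each edge of this layered graph. A path from $v_0$ to $V_{2T}$ has an incidence vector with $4T+1$ ones. From now on, $P$ is the convex hull of these vectors and $0$.

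Draw a uniformly random path $\pi=(v_0,v_1,\dots,v_{2T})$ and put

$$\theta_t=e_{v_tv_{t+1}}-e_{v_t},\qquad 0\le t<2T.$$

The vector $\theta_t$ penalizes paths that reach $v_t$ and then leave $\pi$. For $x\in P$,

$$\langle\theta_t,x\rangle\le0,\qquad\text{with equality if }x_{v_t}=0. \tag{7}$$

Give the groups alternate penalties:

$$c_k=\tfrac12e_{v_0}+\sum_{t\equiv i\ (\mathrm{mod}\ 2)}\theta_t\quad\text{for }k\in G_i,\qquad c_k=0\quad\text{otherwise}.$$

Then $\|c_k\|\le2\sqrt T$. The average $\bar c=\alpha(e_{v_0}+\sum_t\theta_t)$ has inner product $\alpha$ with the incidence vector $\mathbf 1_\pi$. Its inner product with every other vertex of $P$ is at most $0$.

The mask $\xi$ has independent entries, uniform on $[0,B^{-3/4}]$, on the coordinates in $V_1\cup\dots\cup V_{2T}$, and is zero elsewhere. Thus $\|\xi\|\le\sqrt{2T}\,B^{-1/4}$.

**Lemma 6.** *Let $Q=Q'\times\rho P$ with $\rho\le1$, and let*

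$$f_k(x)=g_k(x)-b(x)\langle c_k,x\rangle-\langle\xi,x\rangle,$$

*where $b\ge0$ on $Q$ and neither $g_k$ nor $b$ depends on $(\pi,\xi)$. Let $f^{[s]}$ be the instance with all $\theta_t$, $t\ge s$, omitted. Assume that the functions of all these instances are strongly convex and $2$-smooth.*

*Consider a purely dual algorithm with at most $K$ calls and at most $T$ epochs. Except with probability $40KT^{3/2}B^{-1/8}+4(K+1)/B$, any $K+1$ points of $Q$ computed from its run satisfy*

$$z(x):=\frac1{T\rho}\sum_{t=T+1}^{2T}x_{v_t}\le\frac14 .$$

*Proof.* The instance $f^{[s]}$ depends on $\pi$ only through $v_1,\dots,v_s$. For $1\le s<2T$, call $s$ *bad* if the run on $f^{[s-1]}$ touches $v_s$. The vertex $v_s$ is uniform and independent of that run. Apply Lemma 5 with $V=V_s$, all nodes in $S$, $L=2$ and $D^2=10T\rho^2$. It shows that $s$ is bad with probability at most $20K\sqrt T B^{-1/8}$.

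Suppose no $s$ is bad. We show by induction that the runs on $f^{[s]}$ and $f^{[s+1]}$ agree during the first $s$ epochs. For $s=0$ there is nothing to prove.

For $s\ge1$, the runs on $f^{[s-1]}$ and $f^{[s]}$ agree during the first $s-1$ epochs. These two instances differ only in the group that holds $\theta_{s-1}$. So the other group, which holds $\theta_s$, has the same queries and answers in both runs through epoch $s$. Since $s$ is not bad, all these answers have $x_{v_s}=0$. By (7), adding $\theta_s$ does not increase the maximized objective anywhere on $Q$ and leaves it unchanged at these answers. So neither the answers nor their values change, which completes the induction.

There are at most $T$ epochs, so the runs on $f^{[T]},f^{[T+1]},\dots,f^{[2T]}=f$ coincide. The run on $f^{[T]}$ is independent of $v_{T+1},\dots,v_{2T}$. Hence $\mathbb Ez(x)\le1/B$ for each point $x\in Q$ computed from it. Markov's inequality and a union bound finish the proof. ∎

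### 4.3 The lower bound

**Theorem 7.** *There is an absolute constant $c>0$ with the following property. Let $J\ge0$, $K\ge1$ and*

$$T=\lfloor c\,\Gamma^{1/(2J+2)}\rfloor\ge1 .$$

*There is a polytope $Q$ such that every algorithm that solves all instances on $Q$ with $\kappa=2$, using at most $K$ oracle calls in total and at most $J$ primal steps, has more than $T$ dual steps and at least $T\Delta$ communication rounds.*

*For $J=0$ this holds already for the functions $f_k(x)=\frac\mu2\|x\|^2-\langle w_k,x\rangle$, in dimension polynomial in $K$ and $T$.*

For these quadratics, $\nabla f_k(0)=-w_k$, and $x^*$ is the projection of $\frac1{\mu m}\sum_kw_k$ onto $Q$. So one primal step and $d$ rounds solve them exactly.

*Proof.* Suppose the schedule splits into at most $T$ epochs. We use $J+1$ hidden paths at decreasing scales, each of which is invisible until the previous one is found. Below, $o(1)$ refers to $B\to\infty$ with $T,J,K$ fixed, uniformly over algorithms.

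**The instance.** For a small absolute constant $\eta$, put

$$\ell_j=(\eta/T)^j,\qquad a_j=\frac{\eta\ell_j}{\sqrt T},\qquad \rho_j=\frac{a_j}{24T},\qquad Q=\prod_{j=0}^J\rho_jP .$$

Write $x=(x^0,\dots,x^J)$. Each block has its own independent $\pi^j$, $c_k^j$ and $\xi^j$, and its own linear function $z_j$ as in Lemma 6. Then $\|\nabla z_j\|=24/\ell_{j+1}$, and $\|x^j\|\le\ell_{j+1}/10$ on $Q$.

Fix a smooth non-decreasing function $\beta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\zeta(s)=1-\beta(s-1)$. Draw independent thresholds $\nu_j$, uniform on $[1/4,1/3]$, and set $\omega=2^{-K}/(240(J+1))$. Define

$$f_k(x)=\tfrac12\|x\|^2-\sum_{j=0}^Jh_k^j(x),\qquad h_k^0(x)=a_0\langle c_k^0,x^0\rangle+\langle\xi^0,x^0\rangle,$$

and for $j\ge1$,

$$h_k^j(x)=\zeta\Big(\frac{\|x^j\|}{\ell_j}\Big)\Big[\beta\big(2z_{j-1}(x)-1\big)\,a_j\langle c_k^j,x^j\rangle+\beta\Big(\frac{z_{j-1}(x)-\nu_j}\omega\Big)\langle\xi^j,x^j\rangle\Big].$$

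We call the two summands the *path term* and the *mask term*. The cutoff $\zeta$ equals $1$ on a neighborhood of $Q$.

The path term has the form $\eta\ell_j^2\,U(z_{j-1}(x),x^j/\ell_j)$, where the first and second derivatives of $U$ are bounded by an absolute constant. The inner linear map has norm at most $24/\ell_j$. So the path term has gradient $O(\eta\ell_j)$ and Hessian $O(\eta)$ on $\mathbb R^n$. The mask term has gradient and Hessian $o(1)$.

Each $h_k^j$ involves only blocks $j-1$ and $j$. Hence, for small $\eta$ and large $B$, the instance has $\mu=2/3$, $L=4/3$ and $M=1$. The same holds for all the truncated and modified instances used below. For $J=0$ it has $\mu=L=1$.

**The solution.** Let $x^{*j}=\rho_j\mathbf 1_{\pi^j}$ for all $j$. At this point all $z_j$ equal $1$, so all the factors $\beta(\cdot)$ equal $1$ and have zero derivative. Block $j$ of $-\nabla f(x^*)$ is therefore $a_j\bar c^j+\xi^j-x^{*j}$. For every other vertex $p$ of $\rho_jP$,

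$$\langle a_j\bar c^j+\xi^j-x^{*j},\,p-x^{*j}\rangle\le-\tfrac14a_j\rho_j+5T\rho_j^2+o(1)<0 .$$

So $x^*$ is the solution.

**One path per primal step.** Pad the schedule to exactly $J$ primal steps, and regard the output as primal step $J+1$. Call a point *visited* if it is a dual answer, a primal query or the output. Let $f^{(j)}$ be the instance with $h^i$ omitted for $i>j$.

Let $\mathcal E_j$ be the event that, in the run on $f^{(j)}$, all points visited up to and including primal step $j+1$ have $z_j\le1/4$. We claim that

$$\mathbb P(\mathcal E_j)\ge1-\frac{j}{10(J+1)}-o(1). \tag{8}$$

For $j=0$ this is Lemma 6, since the algorithm is purely dual before its first primal step.

Let $j\ge1$. The function $h_k^j$ and its gradient vanish where $z_{j-1}\le1/4$, and dual answers are determined by first-order optimality. So on $\mathcal E_{j-1}$, the runs on $f^{(j-1)}$ and $f^{(j)}$ coincide through primal step $j$, including its answers.

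Let $\tilde f$ be $f^{(j)}$ with the $j$-th mask term replaced by $\langle\xi^j,x^j\rangle$. Conditionally on the data of blocks below $j$, it has the form required by Lemma 6.

We define a purely dual algorithm $\mathcal A'$ for $\tilde f$, whose nodes know $f^{(j-1)}$ and $\nu_j$. It computes the run on $f^{(j-1)}$ through primal step $j$ without any calls. It then follows the original algorithm until the queries of primal step $j+1$ are chosen. For each dual query of node $k$, it first computes the answer $x'$ for $f_k^{(j-1)}$. If $z_{j-1}(x')\le\nu_j$, it uses this answer. Otherwise it calls the oracle of $\tilde f_k$.

This rule gives the correct answer for $f_k^{(j)}$ unless $z_{j-1}(x')\in(\nu_j,\nu_j+2\omega]$. There are two cases to check.

- If $z_{j-1}(x')\le\nu_j$, then $h_k^j$ and its gradient vanish at $x'$, so $x'$ is correct.
- If $z_{j-1}(x')>\nu_j+2\omega$, let $x''$ be the answer for $\tilde f_k$ with $\xi^j$ removed. Either $z_{j-1}(x'')>1/2$, or the path term has zero gradient at $x''$ and hence $x''=x'$. Both possibilities give $z_{j-1}(x'')>\nu_j+2\omega$. Restoring $\xi^j$ moves the answer by at most $\|\xi^j\|/\mu=o(1)$. So the answer for $\tilde f_k$ has $z_{j-1}\ge\nu_j+\omega$. At such a point, $\tilde f_k$ and $f_k^{(j)}$ have the same value and gradient.

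Now fix everything except $\nu_j$. Neither $f^{(j-1)}$ nor $\tilde f$ depends on $\nu_j$, so the run of $\mathcal A'$ is determined by at most $K$ binary decisions. As $\nu_j$ varies, fewer than $2^K$ values of $z_{j-1}(x')$ can therefore occur. The exceptional case thus has probability at most $24\cdot2^K\omega=1/(10(J+1))$.

On $\mathcal E_{j-1}$ and outside this exceptional case, $\mathcal A'$ reproduces the run on $f^{(j)}$ up to the queries of primal step $j+1$. It has at most $K$ calls and at most $T$ epochs. By Lemma 6, all its visited points have $z_j\le1/4$ with probability $1-o(1)$. This proves (8).

**Conclusion.** For large $B$, with probability at least $1/2$ we have $z_J(\hat x)\le1/4$, while $z_J(x^*)=1$. Then $\|\hat x-x^*\|\ge\ell_{J+1}/32$. By strong convexity,

$$\mathbb Ef(\hat x)-f^*\ge\frac{\ell_{J+1}^2}{6144}\ge10^{-4}\,\frac{M^2}\mu\Big(\frac\eta T\Big)^{2J+2}.$$

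This exceeds $\varepsilon$ when $c=\eta/200$. For $J=0$, all the requirements on $B$ are polynomial in $K$ and $T$. ∎

## 5 Lower bounds for sets that contain a ball

The next bound counts the calls at a single node and allows any number of steps and rounds.

**Theorem 8.** *Let $r>0$ and $w=\max\{r,4096\,\varepsilon/M\}$, and suppose that $2\le m\le M/(4\mu w)$. There is a polytope $Q$ satisfying (6) with $R\le M/\mu$ such that every purely dual algorithm that solves all instances on $Q$ with $\kappa=1$ needs more than*

$$\frac1{200}\sqrt{\frac M{\mu w}}$$

*calls at some node.*

*Proof.* Normalize $\mu=M=1$, so that $wm\le1/4$. Suppose each node makes at most $N\le1/(200\sqrt w)$ calls. Put

$$B=\lceil1/w\rceil,\qquad \rho=w\sqrt B,\qquad \tau=\frac1{2\sqrt B},\qquad a=\frac\tau4,\qquad p=wm .$$

Let $Q$ be the product of $\lfloor m/2\rfloor$ copies of the $\ell_1$-ball of radius $\rho$ in $\mathbb R^B$. It contains $\mathcal B(0,w)$ and lies in $\mathcal B(0,1/2)$.

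Assign one pair of nodes to each block. For each block, draw independent $\xi_i$, uniform on $[-\tau/2,\tau/2]$, and independent $\sigma_i\sim\mathrm{Bernoulli}(p)$. Let $f_k(x)=\frac12\|x\|^2-\langle c_k,x\rangle$, where the two nodes of a pair have $c_k=\xi$ and $c_k=a\sigma-\xi$ on their own block and zero elsewhere. An unpaired node has $c_k=0$. Since $\|c_k\|\le3/8$, these functions are $1$-Lipschitz on $Q$.

On each block the average is $\bar c=a\sigma/m$, and

$$f(\hat x)-f^*=\tfrac12\|\hat x-\bar c\|^2-\tfrac12\operatorname{dist}(\bar c,Q)^2. \tag{9}$$

We bound both terms on one block. Put $s=pB\ge1$.

**The first term.** Apply Lemma 5 with $S$ the pair, $K=2N$ and $D=2\rho$. The average probability of touching a coordinate is at most

$$4Nw+16N\sqrt{2w}\le25N\sqrt w\le1/8 .$$

Fix a coordinate $i$ and all randomness except $(\xi_i,\sigma_i)$. The deleted run does not depend on this pair of variables. Let $y_i$ be the $i$-th coordinate of its output. By Lemma 4 there are intervals $I,I'$ such that $i$ is untouched exactly when $\xi_i\in I$ and $\xi_i-a\sigma_i\in I'$. In that case $\hat x_i=y_i$.

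Let $p_i$ be the conditional probability of touching $i$ given $\sigma_i=0$. The interval $U=I\cap I'\cap[-\tau/2,\tau/2]$ has length $(1-p_i)\tau$. If $\sigma_i=1$, then $i$ is untouched whenever $\xi_i\in U\cap(U+a)$, which has probability at least $3/4-p_i$. So the conditional expectation of $(\hat x_i-\bar c_i)^2$ is at least

$$p\,(3/4-p_i)_+\big[y_i^2+(y_i-a/m)^2\big]\ge p\,(3/4-p_i)\frac{a^2}{2m^2}.$$

The average of $\mathbb Ep_i$ over $i$ is at most $1/(8(1-p))\le1/4$. Hence the block contributes at least $sa^2/(4m^2)$ to $\mathbb E\|\hat x-\bar c\|^2$.

**The second term.** Let $Y=\sum_i\sigma_i$, and note that $\rho=8sa/m$. Scaling $\bar c$ into the ball shows that the block contributes at most $(a/m)^2(Y-8s)_+$ to the squared distance. Moreover,

$$\mathbb E(Y-8s)_+\le\frac{\mathbb EY^2}{32s}\le\frac s{16}.$$

Finally, $sa^2=wm/64$, and there are at least $m/3$ blocks. By (9),

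$$\mathbb Ef(\hat x)-f^*\ge\frac m3\cdot\frac12\Big(\frac14-\frac1{16}\Big)\frac{w}{64m}=\frac w{2048}>\varepsilon. \qquad∎$$

## 6 Main Results

Table 1 combines Theorems 3(a) and 7. It concerns algorithms whose total number of oracle calls is bounded independently of $n$ and $Q$. The upper bounds in its first column were known [4, 7]. In both tables, the upper bounds on rounds omit the additive term $d$. The lower bounds on rounds hold on path networks, where $d=O(\sqrt\chi)$.

**Table 1.** Bounds for an arbitrary known set $Q$.

| | no primal gradients, any $\kappa\ge1$ | $J$ primal gradients ($J$ fixed, $2\le\kappa=O(1)$) | $O(\ln\Gamma)$ primal gradients |
|---|---|---|---|
| # dual steps | $\Theta(\sqrt\Gamma)$ | $\Theta(\Gamma^{1/(2J+2)})$ | $O(\sqrt\kappa\ln\Gamma)$ |
| # communication rounds | $\Theta(\sqrt{\chi\Gamma})$ | $\Theta(\sqrt\chi\,\Gamma^{1/(2J+2)})$ | $O(\sqrt{\kappa\chi}\ln\Gamma)$ |

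The number of gradients in the last column is almost necessary. By Theorem 7, a number of dual steps polylogarithmic in $\Gamma$ requires $J=\Omega(\ln\Gamma/\ln\ln\Gamma)$.

Table 2 combines Theorems 3(b) and 8 with the remark after Lemma 1. Its lower bounds hold for $m$ in the range of Theorem 8.

**Table 2.** Purely dual methods under (6), with $LR=O(M)$.

| | $\varepsilon\ge Mr$ | $\varepsilon\le Mr$ |
|---|---|---|
| # dual calls per node | $\Theta\big(\sqrt{M^2/(\mu\varepsilon)}\big)$ | $\tilde\Theta\big(\sqrt{M/(\mu r)}\big)$ |
| # rounds used by the method | $O(\sqrt{\chi\Gamma})$ | $O(\sqrt{\kappa\chi}\ln\Gamma)$ |
| Algorithm | Algorithm 1 with $J=0$ | Algorithm 1 with Lemma 2 |

Thus, in the worst case, smoothness starts to reduce the number of dual calls only once $\varepsilon$ falls below $Mr$.

## 7 Discussion

The following questions remain open.

- The upper and lower bounds in Table 1 differ by a factor $J+1$. For $J\ge1$, we have not determined the dependence on large $\kappa$.
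- The set in Theorem 7 has to depend on $K$. On a fixed set with an interior, Theorem 3(b) gives few rounds once enough calls are allowed. Our dimension is polynomial in $K$ for $J=0$ but exponential for $J\ge1$, and we do not know the smallest possible value.
- Theorem 8 matches Theorem 3(b) when $LR=O(M)$. We do not know whether the term $\sqrt{\kappa R/r}$ is necessary when $LR\gg M$.
- Table 2 gives the worst case over sets with a given inner radius. Particular sets, such as the simplex in Wasserstein barycenter problems, may allow fewer calls.
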